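# On Harmonic Normal Coordinate Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask whether the function $f_0(x)=\langle u_0,\exp_{x_0}^{-1}x\rangle$ on a Hadamard manifold must be linear affine once it is harmonic. This is so in dimension two, and whenever the isometry group is cocompact. In dimension three, $f_0$ is affine on the ball of radius $R$ about $x_0$ if the curvature there is at least $-\mu^2/R^2$, where $\mu\coth\mu=2$, and the constant $\mu$ is sharp. Thus in dimension three the answer is positive for analytic metrics and negative for smooth ones. In every dimension $n\ge4$ we construct an analytic counterexample whose curvature is negative off one geodesic. We also show, with no curvature assumption, that harmonicity of all normal coordinates at one point forces flatness precisely in dimensions $n\le3$.*

**Keywords.** *Hadamard manifold; normal coordinates; harmonic function; linear affine function; unique continuation; warped product*

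## 1 Introduction

Consider a Hadamard manifold $M$ of dimension $n\ge2$, a point $x_0\in M$ and a unit vector $u_0\in T_{x_0}M$. The function
$$f_0(x):=\langle u_0,\exp_{x_0}^{-1}x\rangle,\qquad x\in M,\tag{1.1}$$
is one of the normal coordinates centred at $x_0$. In Euclidean space it has both of the following properties.

**(A)** $f_0$ is linear affine, that is, $\operatorname{Hess}f_0=0$.

**(H)** $f_0$ is harmonic, that is, $\Delta f_0=0$.

Property **(A)** was claimed for all Hadamard manifolds in [7]. Kristály, Li, López and Nicolae [6, Theorem 2.1] proved that it holds for every $u_0\in T_{x_0}M$ only when $M$ is Euclidean. Wang, Li and Yao [9] characterized **(A)** for a single $u_0$ through parallel transport. They also showed that $f_0$ is not even quasi-convex in nonzero constant curvature. Property **(H)** is a different weakening of **(A)**, in which only the trace of the equation is kept.

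**Problem 1** Does **(H)** imply **(A)** for a single pair $(x_0,u_0)$?

A positive answer means that one scalar equation forces $M$ to split off a line. The function $\|\operatorname{grad}f_0\|$ attains its maximum at $x_0$. Under nonnegative Ricci curvature, a harmonic function with this property is affine by Bochner's formula; see [2] for deeper splitting results in that setting. Here the curvature has the opposite sign, and that argument is not available.

Normal and harmonic coordinates are the two classical gauges of Riemannian geometry, compared for instance in [3]. The theorem of [6] suggests asking when they coincide.

**Problem 2** If **(H)** holds for every $u_0\in T_{x_0}M$, is the metric flat? Is a curvature assumption needed?

We know of no earlier treatment of either problem. Our main aim is to settle Problem 1 in every dimension. The answer is as follows.

| Hadamard metric | $n=2$ | $n=3$ | $n\ge4$ |
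|---|---|---|---|
| smooth | yes | near $x_0$, with a sharp radius, but not globally | no, not even near $x_0$ |
| real analytic | yes | yes | no, not even near $x_0$ |
| cocompact isometry group | yes | yes | yes |

For Problem 2, the answer on Hadamard manifolds is positive, so "affine" can be replaced by "harmonic" in [6, Theorem 2.1]. The curvature assumption can be dropped exactly when $n\le3$.

Section 2 fixes notation and derives some radial identities. The positive answers to Problem 1 are proved in Section 3, and the counterexamples are built in Section 4. Section 5 treats Problem 2.

## 2 Notation and preliminaries

We follow [8] for standard Riemannian geometry. Metrics are $C^\infty$, $K$ denotes sectional curvature, and $\mathbb B(x,R)$ is the open ball. Hessians are identified with self-adjoint operators.

Let $M$ be a Hadamard manifold. Put $r:=\mathrm d(x_0,\cdot)$ and $\nu:=\operatorname{grad}r$. Let $\theta$ be the angle between $u_0$ and $\exp_{x_0}^{-1}x$, so that $f_0=r\cos\theta$, and put $\rho:=r\sin\theta$. The geodesic $\{\rho=0\}$ is called the *axis*. In Sections 2 and 3, a prime denotes covariant differentiation along $\nu$.

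Define $B$ and $E$ by
$$rB:=\operatorname{Hess}(r^2/2)-I,\qquad E:=\operatorname{tr}(rB).$$
Then $E$ is smooth, $E(x_0)=0$, and $r\Delta r=n-1+E$. The volume density $\Theta$ in normal coordinates satisfies $r\Theta'=E\Theta$. We write $\Delta_S$ for the Laplacian of the geodesic spheres about $x_0$.

The following facts are classical; see [8].

**Proposition 2.1.**

(i) *The map $\exp_{x_0}^{-1}$ is a $1$-Lipschitz diffeomorphism, and $r$ is convex.*

(ii) *One has $B\ge0$, $B\nu=0$ and $B'+B^2+\frac2rB+R_\nu=0$, where $R_\nu=R(\cdot,\nu)\nu$ is the Jacobi operator.*

(iii) *If $K\ge-\kappa^2$ on $\mathbb B(x_0,R)$, then $rB\le(\kappa r\coth\kappa r-1)I$ there.*

(iv) *If $\Delta f=0$, then $\frac12\Delta\|\operatorname{grad}f\|^2=\|\operatorname{Hess}f\|^2+\operatorname{Ric}(\operatorname{grad}f,\operatorname{grad}f)$.*

Set
$$V:=\operatorname{grad}f_0,\qquad H:=\operatorname{Hess}f_0,\qquad w:=1-\|V\|^2 .$$
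The function $w$ is smooth and nonnegative, and $w(x_0)=0$. Off the axis, $\mathrm df_0$ and $\mathrm dr$ are independent. Hence there is a unit vector $e\perp\nu$ with
$$V=\cos\theta\,\nu+\lambda\sin\theta\,e,\qquad w=(1-\lambda^2)\sin^2\theta,\qquad 0<\lambda\le1 .\tag{2.1}$$

**Lemma 2.1.** *On $M\setminus\{x_0\}$,*
$$H\nu=-BV,\qquad w'=2\langle BV,V\rangle,\qquad V(\rho^2/2)=f_0w,\tag{2.2}$$
$$w''+\tfrac2rw'=-2\langle R_\nu V,V\rangle-6\|BV\|^2 .\tag{2.3}$$

*Proof.* We have $V(r^2/2)=f_0$. Taking gradients gives $rH\nu+(I+rB)V=V$, which is the first identity. It says that $V'=-BV$, and the second follows. The third follows from $\rho^2=r^2-f_0^2$ and $Vf_0=1-w$. Finally, $w''=2\langle B'V,V\rangle-4\|BV\|^2$, and Proposition 2.1(ii) gives (2.3). ∎

## 3 Harmonicity and linear affinity on Hadamard manifolds

In this section $M$ is a Hadamard manifold and $f_0$ is harmonic.

**Theorem 3.1.** *The function $f_0$ is linear affine in each of the following cases:*

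(i) *$n=2$;*

(ii) *the isometry group of $M$ acts cocompactly, for example if $M$ is homogeneous or covers a closed manifold.*

*Proof.* (i) Use normal coordinates $(t,\rho)$ with $t=f_0$, allowing $\rho$ to have either sign. Then $\Theta=1/\lambda$, and $\Theta V$ has zero Euclidean divergence. By (2.2), the divergence theorem on $[0,T]\times[-L,L]$ gives
$$\sum_\pm\int_0^T\frac tL\,(w\Theta)(t,\pm L)\,\mathrm dt=\int_{-L}^L\big((1-w)\Theta\big)(0,\rho)\,\mathrm d\rho-\int_{-L}^L\big((1-w)\Theta\big)(T,\rho)\,\mathrm d\rho .$$
On $t=0$ we have $(1-w)\Theta=\lambda\le1$. On $t=T$ we have $(1-w)\Theta\ge\cos^2\theta\ge T^2/(T^2+L^2)$. So the right side is at most $2L^3/(T^2+L^2)$.

Let $T\to\infty$. Since $L$ is arbitrary, $w=0$ for $t>0$. Replacing $u_0$ by $-u_0$ gives $w\equiv0$. Thus $\lambda\equiv1$, and the metric is Euclidean in these coordinates.

(ii) Let $\gamma(t):=\exp_{x_0}tu_0$. Choose $T_j\to\infty$ and isometries $\phi_j$ such that $\mathrm d\phi_j\dot\gamma(T_j)$ converges to some $u\in T_pM$. On $\mathbb B(\gamma(T_j),L)$, Proposition 2.1(i) gives $\rho\le L$ and $f_0\ge T_j-L$. Hence
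$$r-f_0=\frac{\rho^2}{r+f_0}\longrightarrow0$$
uniformly on these balls.

Along a subsequence, the $1$-Lipschitz functions $r\circ\phi_j^{-1}-T_j$ and $f_0\circ\phi_j^{-1}-T_j$ therefore have the same locally uniform limit $b$. This limit is convex and harmonic, so $\operatorname{Hess}b=0$. It is $1$-Lipschitz and satisfies $b(\exp_ptu)=t$, so $u=\operatorname{grad}b(p)$.

The distribution spanned by the parallel vector fields of $M$ is parallel and invariant under isometries. The distance of $\dot\gamma(t)$ from it is thus constant and equal to that of $u$, which is zero. So $u_0$ extends to a parallel field. This field is the gradient of an affine function vanishing at $x_0$, and that function agrees with $f_0$ on every geodesic from $x_0$. ∎

We turn to dimension three. There Bochner's formula and (2.3) combine into a linear inequality for $w$ alone.

**Lemma 3.1.** *Let $n=3$.*

(i) *If $w=0$ on an open set, then $H=0$ there.*

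(ii) *For each $L>0$ there is a constant $C$ such that, on $\mathbb B(x_0,L)\setminus\{x_0\}$,*
$$\sin^2\theta\,\Delta w\ \ge\ w''+\tfrac2rw'-Cw .\tag{3.1}$$

(iii) *The function $w$ vanishes to infinite order at $x_0$.*

*Proof.* By continuity it suffices to work off the axis. Put $\sigma:=\lambda\sin\theta$ and complete $\nu,e$ to an orthonormal frame by $e_3$. From (2.2) and $HV=-\frac12\operatorname{grad}w$ we get
$$H\nu=-\sigma Be,\qquad He=\cos\theta\,Be-\frac{\operatorname{grad}w}{2\sigma}.$$
Since $\langle H\nu,\nu\rangle=0$ and $\operatorname{tr}H=0$, we have $\langle He_3,e_3\rangle=-\langle He,e\rangle$. Therefore $\|H\|^2\le2\|H\nu\|^2+2\|He\|^2$. Using $\|X+Y\|^2\le\frac54\|X\|^2+5\|Y\|^2$ and $4\sigma^2+5\cos^2\theta\le5$, we obtain
$$2\sigma^2\|H\|^2\le5\|BV\|^2+5\|\operatorname{grad}w\|^2 .\tag{3.2}$$
If $w=0$ on an open set, then $BV=0$ there by (2.2) and $B\ge0$. So (3.2) proves (i).

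Let $K_0\le0$ be the curvature of the plane spanned by $\nu$ and $e$. This plane contains $V$, so $\operatorname{Ric}(V,V)\le\|V\|^2K_0$. Also $\sin^2\theta\,\|V\|^2\ge\sigma^2$ and $\langle R_\nu V,V\rangle=\sigma^2K_0$. Proposition 2.1(iv) and (2.3) now give
$$\sin^2\theta\,\Delta w\ \ge\ w''+\tfrac2rw'+6\|BV\|^2-2\sin^2\theta\,\|H\|^2 .$$

Where $\lambda^2\le5/6$, we have $\sin^2\theta\le6w$, and (3.1) follows because $H$ is locally bounded. Where $\lambda^2\ge5/6$, the sum of the last two terms is at least $-6\|\operatorname{grad}w\|^2$ by (3.2).

It remains to apply Glaeser's inequality [5], $\|\operatorname{grad}w\|^2\le4C_1w$ on $\mathbb B(x_0,L)$. To see it, note that for large $C_1$ Taylor's formula gives $0\le w-s\|\operatorname{grad}w\|+C_1s^2$ for $s\in[0,1]$, and take $s=\|\operatorname{grad}w\|/(2C_1)$. This proves (ii).

If (iii) fails, let $w_d\ge0$ be the first nonzero homogeneous term of the Taylor series of $w$ in normal coordinates. Its degree is $d\ge1$. The terms of order $r^{d-2}$ in (3.1) give
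$$\sin^2\theta\,\Delta_{S^2}w_d\ \ge\ d(d+1)\cos^2\theta\,w_d$$
on the round sphere. So $w_d$ is subharmonic on $S^2$, hence constant, and the same inequality forces $w_d=0$. This is a contradiction. ∎

The next lemma is an $L^1$ estimate of Carleman type for (3.1).

**Lemma 3.2.** *Let $n=3$ and $L>0$. There is a constant $C$ such that, for all real numbers $2\le P\le N$,*
$$\int_{\mathbb B(x_0,L)}\Xi\,\frac{w}{r^2}\Big(\frac Lr\Big)^N\sin^P\theta\ \mathrm{dvol}\ \le\ CN,\tag{3.3}$$
*where*
$$\Xi:=(N^2-P^2-CN)\cot^2\theta+P\lambda^2-NE-C .$$

*Proof.* Since $\Delta w=w''+\frac{2+E}rw'+\Delta_Sw$, inequality (3.1) reads
$$\cot^2\theta\,\frac{(r^2w')'}{r^2}-\frac Erw'-\Delta_Sw-C(1+\cot^2\theta)w\le0 .$$
Multiply by $\zeta:=(L/r)^N\sin^P\theta$, which is $C^2$ away from $x_0$. Integrate by parts against $\mathrm{dvol}=\Theta r^2\,\mathrm dr\,\mathrm d\omega$. By Lemma 3.1(iii), no boundary terms arise at $x_0$. Those at $r=L$ are $O(N)$, because $\sin^P\theta\cot^2\theta\le1$.

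The radial terms produce
$$\big(r^2(\zeta\Theta)'\big)'=\big(N^2+O(N)\big)\zeta\Theta,\qquad (rE\zeta\Theta)'=\big(-NE+O(1)\big)\zeta\Theta .$$

For the spherical term, $\Delta f_0=0$ gives $r^2\Delta_S\cos\theta=-(2+E)\cos\theta$, and (2.1) gives $r^2\|\operatorname{grad}\cos\theta\|^2=\lambda^2\sin^2\theta$. By the chain rule,
$$\frac{r^2\Delta_S\zeta}{\zeta}=\big(P(P-2)\lambda^2+P(2+E)\big)\cot^2\theta-P\lambda^2 .$$
Collecting terms, and using $\lambda\le1$ and $w\ge0$, yields (3.3). ∎

Let $\mu=1.9150\ldots$ be the positive root of $\mu\coth\mu=2$.

**Theorem 3.2.** *Let $n=3$. Suppose that $K\ge-\kappa^2$ on $\mathbb B(x_0,R)$, where $0<\kappa R\le\mu$. Then $f_0$ is linear affine on $\mathbb B(x_0,R)$.*

*Proof.* Let $r_0\ge0$ be the supremum of the radii of closed balls about $x_0$ on which $w=0$. By Lemma 3.1(i), it suffices to rule out $r_0<R$. Suppose that $r_0<R$.

We claim that $E<1$ on $\Gamma:=\{r=r_0,\ f_0=0\}$. This is clear if $r_0=0$. Otherwise, at each point of $\Gamma$ the vectors $\nu,V$ are orthonormal, and $\langle BV,V\rangle=w'/2=0$. So $B$ has rank at most one there, and Proposition 2.1(iii) gives
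$$E\le\kappa r_0\coth\kappa r_0-1<1 .$$

Choose $a$ with $\max_\Gamma E<a<1$. By (2.1) and continuity, there are $\delta\in(0,\frac12)$ and $r_1>r_0$ such that
$$a\lambda^2-E\ge\delta\qquad\text{whenever } r_0<r\le r_1 \text{ and } |\cos\theta|\le\delta .$$

Apply Lemma 3.2 with $L=r_1$ and $P=aN$. For large $N$ we have $\Xi\ge1$ on $\{r_0<r\le r_1\}$. Indeed, $\Xi\ge\delta N-C$ where $|\cos\theta|\le\delta$, and the term $(1-a^2)N^2\cot^2\theta$ dominates elsewhere. As $w=0$ for $r\le r_0$, we get
$$\int_{\mathbb B(x_0,r_1)}\frac w{r^2}\Big(\frac{r_1\sin^a\theta}{r}\Big)^N\mathrm{dvol}\le CN .$$
Letting $N\to\infty$ shows that $w=0$ on $\{r<r_1\sin^a\theta\}$.

Now fix $r_2\in(r_0,r_1)$. At points of $\mathbb B(x_0,r_2)$ where $w\ne0$, we have $\sin^a\theta\le r_2/r_1$. So $\cot^2\theta$ has a positive lower bound at those points. Apply Lemma 3.2 with $L=r_2$ and $P=2$. For large $N$, again $\Xi\ge1$ wherever $w\neq0$. Letting $N\to\infty$ gives $w=0$ on $\mathbb B(x_0,r_2)$, contrary to the definition of $r_0$. ∎

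The curvature hypothesis always holds on a small ball. Analytic continuation of $\operatorname{Hess}f_0$ therefore gives the following.

**Corollary 3.1.** *If $n=3$ and the metric is real analytic, then $f_0$ is linear affine on $M$.*

## 4 Counterexamples on Hadamard manifolds

Both examples are obtained by rotating a surface about the axis. On the plane with coordinates $(t,\rho)=(r\cos\theta,r\sin\theta)$, let $\chi$ be a smooth function, even in $\rho$, such that
$$0\le r^2\chi<1,\qquad r^3\chi\ \text{ is convex along every ray from the origin.}\tag{4.1}$$
Put $\lambda:=(1-r^2\chi)^{1/2}$ and
$$g_\Sigma:=\mathrm dr^2+\frac{r^2}{\lambda^2}\,\mathrm d\theta^2=\mathrm dt^2+\mathrm d\rho^2+\frac{\chi}{\lambda^2}(t\,\mathrm d\rho-\rho\,\mathrm dt)^2 .$$
The gradient $V$ of $t$ for this metric is given by
$$Vt=1-w,\qquad V\rho=\chi t\rho,\qquad\text{where } w=\chi\rho^2 .\tag{4.2}$$

Suppose that $y$ is a smooth solution of $Vy=0$, odd in $\rho$, and that each $y(t,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Then $(t,y)$ are orthogonal coordinates:
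$$g_\Sigma=e^{2\alpha}\mathrm dt^2+e^{2\beta}\mathrm dy^2,\qquad e^{-2\alpha}=1-w,\qquad e^{\alpha+\beta}=\frac1{\lambda y_\rho}.$$
Subscripts $t$ and $y$ denote partial derivatives in these coordinates. A subscript $\rho$ denotes the derivative at fixed $t$.

Let $k:=n-2\ge1$. Given a smooth positive function $\Psi$ on $(0,\infty)$, define
$$v:=\frac{\alpha-\beta}k=\frac1k\log\frac{\lambda y_\rho}{1-w},\qquad F:=e^v\,\Psi(y),\qquad\psi:=\frac{\Psi'}{\Psi}.$$
On $\mathbb R^n=\mathbb R\times\mathbb R^{k+1}$, with $\rho$ the norm of the second component, consider for $\rho>0$ the metric
$$g:=g_\Sigma+F^2g_{S^k}.\tag{4.3}$$
In the coordinates $(t,y)$, the form $h:=F^{-1}\operatorname{Hess}_\Sigma F$ has entries
$$\begin{aligned}
h_{11}&=v_{tt}+v_t^2-\alpha_tv_t+e^{2kv}\alpha_y(v_y+\psi),\\
h_{12}&=v_{ty}-\alpha_yv_t+(v_t-\beta_t)(v_y+\psi),\\
h_{22}&=v_{yy}+\psi'+(v_y+\psi)^2-\beta_y(v_y+\psi)+e^{-2kv}\beta_tv_t .
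\end{aligned}\tag{4.4}$$

**Lemma 4.1.** *Suppose that $\chi/\rho^2$ and $(F^2-\rho^2)/\rho^4$ are smooth (respectively, analytic) functions of $(t,\rho^2)$, and that $h\ge0$ for $y>0$. Then the following hold.*

(i) *$g$ extends to a smooth (respectively, analytic) Hadamard metric on $\mathbb R^n$.*

(ii) *For $x_0=0$ and $u_0=(1,0,\dots,0)$, one has $f_0=t$, $\Delta f_0=0$ and $\|\operatorname{grad}f_0\|^2=1-\chi\rho^2$.*

(iii) *All sectional curvatures are negative at the points where $\chi\rho>0$ and $h>0$.*

*Proof.* The tensors $\rho(t\,\mathrm d\rho-\rho\,\mathrm dt)$ and $\rho^4g_{S^k}$ are polynomial on $\mathbb R^n$. So $g$ extends with the stated regularity, and equals the Euclidean metric at points of the axis. In polar coordinates it has the form $\mathrm dr^2+g_r$. Hence the standard coordinates are normal at $0$, the metric is complete, and $f_0=t$.

Since $e^{\beta-\alpha}F^k=\Psi(y)^k$ does not depend on $t$,
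$$\Delta t=e^{-\alpha-\beta}F^{-k}\big(e^{\beta-\alpha}F^k\big)_t=0 .$$

By the warped product formulas of Bishop and O'Neill [1], the curvature operator of $g$ is block diagonal for $\rho>0$. Its eigenvalues are the curvature $K_\Sigma$ of $g_\Sigma$, the eigenvalues of $-h$, and, if $k\ge2$, the number $(1-\|\operatorname{grad}F\|^2)/F^2$.

With $\eta:=r^2\chi$, we have
$$-\frac r\lambda K_\Sigma=\partial_r^2\Big(\frac r\lambda\Big)=\frac{\partial_r^2(r\eta)}{2\lambda^3}+\frac{3r(\partial_r\eta)^2}{4\lambda^5}\ \ge\ 0 .$$
By (4.1), $r^2\partial_r\eta$ is nondecreasing along rays. Hence $\partial_r\eta>0$, and $K_\Sigma<0$, wherever $\eta>0$.

Each point with $\rho>0$ lies on a geodesic of $g_\Sigma$ that leaves the axis orthogonally. Along it, $F$ is convex with initial slope $1$. Thus $\|\operatorname{grad}F\|\ge1$, with strict inequality where $h>0$. This gives all the curvature assertions. ∎

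In both examples, $c$ and $C$ denote positive constants which may depend on a strip $0<y\le L$, but not on $\Psi$.

**Example 4.1.** *For every $\kappa>\mu$ there is a smooth three-dimensional Hadamard manifold such that:*

(i) *$f_0$ is harmonic;*

(ii) *$K\ge-\kappa^2$ on the closed unit ball about $x_0$;*

(iii) *$f_0$ is not affine on $\mathbb B(x_0,R)$ for any $R>1$.*

*By continuity of the curvature, $\mu$ in Theorem 3.2 therefore cannot be replaced by a larger number.*

Here $k=1$. Choose $\varepsilon\in(0,1)$ and $\psi_0$ with $2+\varepsilon^2<\psi_0<\kappa\coth\kappa$.

Choose a smooth function $\varphi:[0,\infty)\to[0,\varepsilon/2]$ which vanishes on $[0,1]$, equals $e^{-1/(\xi-1)}$ for $\xi$ slightly larger than $1$, and makes $\xi\varphi(\xi)$ convex. To obtain one, cut off the second derivative of $\xi e^{-1/(\xi-1)}$ close to $1$ and integrate twice. Then $\varphi'>0$ on $(1,\infty)$. As $\xi\downarrow1$,
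$$\varphi''>0,\qquad \varphi+(\varphi')^2+(\varphi'')^2=o(\varphi').\tag{4.5}$$

On $\Omega:=\{\rho>0,\ \rho^2-\varepsilon^2t^2>1\}$ put
$$\xi:=\sqrt{\rho^2-\varepsilon^2t^2},\qquad \chi:=\varphi(\xi)/r^2 .$$
Extend $\chi$ evenly in $\rho$, and by zero elsewhere. Since $\xi$ is linear on rays, (4.1) holds.

By (4.2), the integral curves of $V$ are graphs over the $t$-axis with $|\mathrm d\rho/\mathrm dt|\le\varepsilon/2$. Let $y$ be the value of $\rho$ at which such a curve crosses $t=0$. For $|\rho|\le1$ we have $y=\rho$ and $\alpha=\beta=v=0$.

In $\Omega$ we have $\varepsilon|t|<\rho\le y+\varepsilon|t|/2$. So $\Omega_L:=\Omega\cap\{y\le L\}$ is bounded, and it shrinks to the point $(0,1)$ as $L\downarrow1$.

Outside $\Omega$ we have $\alpha=0$ and $\Delta_\Sigma t=0$. Since $v_t=-e^{2\alpha}\Delta_\Sigma t$, it follows that $v_t=\beta_t=0$ and $h_{11}=h_{12}=0$ there. In particular, all derivatives of $\alpha,\beta,v$ are bounded on each strip.

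Take $\Psi(y)=\kappa^{-1}\sinh\kappa y$ for $y\le1$. Then the tube $\{\rho\le1\}$ is the product of a line and a disc of curvature $-\kappa^2$. For $y\ge1$ we require
$$\psi\ge\psi_0,\qquad\psi'\ge-\psi^2/2 .\tag{4.6}$$
Both inequalities are strict at $y=1$, the second because $\tanh^2\kappa>\mu^2/4>1/2$. By (4.4),
$$h_{22}\ge\psi^2/2-C\psi\qquad(1\le y\le L),\tag{4.7}$$
and this constant $C$ can be taken to tend to $0$ as $L\downarrow1$.

In $\Omega$, we compute $\Delta_\Sigma t=\partial_\theta(\chi\rho)-V\log\lambda$ and $\xi_t=e^{2\alpha}V\xi$. The result is
$$\xi_t=-\frac{e^{2\alpha}t}{\xi}\big(\varepsilon^2-(1+\varepsilon^2)w\big),\qquad v_t=-t\Big(A\varphi'+\frac{e^{2\alpha}}{r^2}\varphi\Big),$$
where
$$A:=\frac{e^{2\alpha}}{\xi}\Big((1+\varepsilon^2)\sin^2\theta-\frac{\varepsilon^2-(1+\varepsilon^2)w}{2\lambda^2}\Big).$$
We have $A\ge0$, because $(1+\varepsilon^2)\sin^2\theta>\varepsilon^2$ and $\lambda^2\ge\frac12$. Also $A(0,1)=1+\varepsilon^2/2$.

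The only term of $v_{tt}$ that contains $\varphi''$ is $-tA\xi_t\varphi''$, and it is nonnegative when $\xi$ is near $1$. So $v_{tt}\ge-C\varphi'$ on $\Omega_L$. Near $(0,1)$, more precisely, $v_{tt}\ge-(1+\varepsilon^2/2+o(1))\varphi'$.

Next, $w=\varphi\sin^2\theta$ satisfies $w_\rho\ge\varphi'\sin^2\theta$. Hence $e^{2v}\alpha_y\ge c\varphi'$ on $\Omega_L$, and $e^{2v}\alpha_y\ge(\frac12-o(1))\varphi'$ near $(0,1)$.

Finally, $\alpha_t,\alpha_y,\beta_t,v_t$ are $O(\varphi')$ on $\Omega_L$, and $v_y\to0$ at $(0,1)$. Thus, on $\Omega_L$,
$$h_{11}\ge(c\psi-C)\varphi',\qquad |h_{12}|\le C(|\varphi''|+\varphi')\psi,\tag{4.8}$$
while near $(0,1)$,
$$h_{11}\ge\Big(\big(\tfrac12-o(1)\big)\psi-1-\tfrac{\varepsilon^2}2-o(1)\Big)\varphi'\ \ge\ c\,\psi\varphi' .\tag{4.9}$$
The last step uses $\psi_0>2+\varepsilon^2$. The $o(1)$ terms do not depend on $\Psi$.

By (4.5) and (4.7)–(4.9), there is $\delta>0$ such that $h\ge0$ on $1\le y\le1+\delta$ for *every* $\psi$ satisfying (4.6). On any strip $1\le y\le L$, (4.5), (4.7) and (4.8) give $h\ge0$ wherever $\psi$ exceeds a constant depending only on $L$.

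Now keep $\psi=\kappa\coth\kappa y$ slightly beyond $y=1$. Then, preserving (4.6), let it increase fast enough to exceed these constants on $[1+\delta,\infty)$. Lemma 4.1 applies and gives (i). The product structure of the tube gives (ii). Since $w(0)=0$ and $w(0,\rho)>0$ for $\rho>1$, (iii) holds. ∎

**Example 4.2.** *For every $n\ge4$ there is a real analytic Hadamard metric on $\mathbb R^n$ such that:*

(i) *$f_0$ is harmonic;*

(ii) *all sectional curvatures are negative off the axis.*

*In particular, $f_0$ is not affine on any open set.*

Here $k\ge2$. For $s\ge0$ put
$$z:=\sqrt{1+s},\qquad p(s):=\frac1{(1+z)^2},\qquad q(s):=-p'(s)=\frac1{z(1+z)^3}.$$
Take $s=r^2$ and $\chi:=\rho^2q$. Then $r^2\chi=r^4q\sin^2\theta$. Condition (4.1) follows from
$$r^4q=\frac{(z-1)^2}{z(z+1)}<1,\qquad\frac{\mathrm d^2}{\mathrm dr^2}(r^5q)=\frac{r(z-1)(8z^2+9z+3)}{z^5(z+1)^2}\ge0 .$$

By (4.2), $V(\rho^{-2})=-2tq=Vp$. Also $r^2p<1$. So we may take
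$$y:=\frac{\rho}{\sqrt{1-\rho^2p}},\qquad\text{for which}\quad y_\rho=\Big(\frac y\rho\Big)^3(1-w)>0\quad\text{and}\quad |y|\ge|\rho| .$$
It follows that
$$\alpha=-\tfrac12\log(1-\rho^4q),\qquad kv=\tfrac12\log(1-r^2\rho^2q)-\tfrac32\log(1-\rho^2p).$$

Let $m$ be an even entire function with nonnegative Taylor coefficients, to be chosen below, and put
$$\Psi(y):=y\exp\int_0^y\xi\,m(\xi)\,\mathrm d\xi,\qquad\text{so that}\quad\psi=\frac1y+my .$$
Then $F/\rho$ is analytic in $(t,\rho^2)$ and equals $1$ on the axis. By Lemma 4.1, it remains to arrange that $h>0$ for $y>0$.

We need estimates that are uniform in $t$. Put $\tau:=(1+t^2)^{-1/2}$, and let $\mathcal S$ be the algebra of smooth functions of $(\tau,\rho^2)\in[0,1]\times[0,\infty)$. Since $\tau z=\sqrt{1+\tau^2\rho^2}$, the functions $\tau^{-2}p$, $\tau^{-4}q$ and $\tau^2r^2$ belong to $\mathcal S$.

The map $(\tau,\rho^2)\mapsto(\tau,y^2)$ is a diffeomorphism of $[0,1]\times[0,\infty)$. So $\mathcal S$ is also the algebra of smooth functions of $(\tau,y^2)$, and its elements are bounded on strips. From $\tau_t=-t\tau^3$ and $t^2\tau^2=1-\tau^2$ we get
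$$\partial_t(\tau^j\mathcal S)\subset t\,\tau^{j+2}\mathcal S,\qquad\partial_t^2(\tau^j\mathcal S)\subset\tau^{j+2}\mathcal S .\tag{4.10}$$
With $p_0:=p(t^2)$ and $q_0:=q(t^2)$, Taylor's formula in $y^2$ gives
$$\alpha\in\tfrac12y^4q_0+y^6\tau^4\mathcal S,\qquad kv\in\tfrac12y^2(3p_0-t^2q_0)+y^4\tau^2\mathcal S,\qquad\beta\in y^2\tau^2\mathcal S .\tag{4.11}$$

The function $\alpha_y/(y^3\tau^4)$ belongs to $\mathcal S$ and is positive everywhere. At $\tau=0$ it equals $2$, and at $y=0$ it equals $2\tau^{-4}q_0$. At the remaining points its positivity follows from
$$w_\rho=\rho^3q\Big(4\cos^2\theta+\frac{3z+1}{z^2}\sin^2\theta\Big)>0 .$$
Hence $e^{2kv}\alpha_y\ge cy^3\tau^4$ on each strip.

Write $D:=t\,\mathrm d/\mathrm dt$. Then $(3p_0-t^2q_0)_{tt}=-(D+1)(D+8)q_0$. Substituting (4.11) in (4.4) and using (4.10), we find
$$h_{11}=\frac{y^2}{2k}\Big(4(k-2)q_0+(D+9)Q\Big)+O(y^4\tau^4)+my\,e^{2kv}\alpha_y,\qquad Q:=-Dq_0 .$$

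The term $4(k-2)q_0$ is nonnegative because $n\ge4$. With $z=1/\tau$, we have
$$Q=\frac{t^2(4z+1)}{z^3(1+z)^4}\ \ge\ \tfrac14t^2\tau^6 .$$
Since $0\le Dz\le z$, also $DQ\ge-5Q$. Therefore $(D+9)Q\ge t^2\tau^6$.

The other two entries are estimated directly from (4.10), (4.11) and $\psi'+\psi^2=3m+ym'+m^2y^2$. Altogether, on $0<y\le L$,
$$\begin{aligned}
h_{11}&\ge c\,t^2y^2\tau^6+(cm-C)y^4\tau^4,\\
|h_{12}|&\le C|t|\,y\,\tau^4(1+my^2),\\
h_{22}&\ge(m-C)(1+my^2).
\end{aligned}$$

Since $t^2\tau^2\le1$, for large $m$ the entry $h_{11}$ is positive and at least $c\,t^2y^2\tau^6(1+my^2)$. Hence there is a number $m_L$ such that $h>0$ at every point of the strip where $m(y)\ge m_L$.

Finally, take
$$m(y):=\max\{m_1,m_2,1\}+\sum_{L\ge3}\Big(\frac y{L-2}\Big)^{2j_L},$$
with positive integers $j_L$ increasing so fast that $m(L-1)\ge m_L$ for all $L$. This function is entire, and it makes $h>0$ for all $y>0$. Lemma 4.1 gives (i) and (ii). ∎

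## 5 Harmonic normal coordinates on Riemannian manifolds

Now let $M$ be any Riemannian manifold. Let $U=\mathbb B(x_0,R)$, with $R\le\infty$, be a ball onto which $\exp_{x_0}$ maps the corresponding tangent ball diffeomorphically. Formula (1.1) then defines $f_0$ on $U$.

**Theorem 5.1.** *Suppose that $f_0$ is harmonic on $U$ for every $u_0\in T_{x_0}M$. If $n\le3$, or if $K\le0$ on $U$, then $U$ is flat.*

*Proof.* Write $\exp_{x_0}^{-1}=r\omega$, where $\omega$ takes values in the unit sphere $S^{n-1}$. The hypothesis says that
$$(\Delta r)\,\omega+r\,\Delta_S\omega=0 .\tag{5.1}$$
So $\omega$ is a harmonic map from each geodesic sphere to $S^{n-1}$. Taking the inner product with $\omega$ gives $\Delta r=r\|\mathrm d\omega\|^2$.

Suppose that $K\le0$. By comparison, $\Delta r\ge(n-1)/r$ and each singular value of $\mathrm d\omega$ is at most $1/r$. So all $n-1$ singular values on a geodesic sphere equal $1/r$, and $\exp_{x_0}^{-1}$ is an isometry.

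Suppose that $n=3$. By Hopf's classical argument (see [4]), $\omega$ is conformal on each geodesic sphere: its Hopf differential is holomorphic, and holomorphic quadratic differentials on a two-sphere vanish. For $n=2$, conformality is automatic.

In both cases $g=\mathrm dr^2+G(r,\omega)^2g_{S^{n-1}}$, and the identity $\Delta r=r\|\mathrm d\omega\|^2$ becomes $G\,\partial_rG=r$. Since $G\to0$ as $r\to0$, we get $G=r$. ∎

**Example 5.1.** *For every $n\ge4$ there is a complete, non-flat, real analytic metric on $\mathbb R^n$ whose standard coordinates are normal at $0$ and harmonic.*

By taking a product with a Euclidean space, it suffices to treat $n=4$. View $S^3$ as the unit quaternions. Let $X_1,X_2,X_3$ be the fields $\omega\mathbf i,\omega\mathbf j,\omega\mathbf k$, with dual forms $\sigma_1,\sigma_2,\sigma_3$. Put
$$g:=\mathrm dr^2+G^2\Big(e^{2r^2}(\sigma_1^2+\sigma_2^2)+e^{-4r^2}\sigma_3^2\Big),\qquad G^2:=\frac13\int_0^{r^2}\big(2e^{-2s}+e^{4s}\big)\,\mathrm ds .$$

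The forms $r^2\sigma_i$ are polynomial. The coefficient of each $\sigma_i^2$ differs from $r^2$ by $r^4$ times an entire function of $r^2$. So $g$ is analytic and complete, and the standard coordinates are normal at $0$. It is not flat, because it is not Euclidean in these coordinates.

The fields $X_i$ are divergence free on each sphere, and $X_i^2\omega=-\omega$. Hence
$$r\,\Delta_S\omega=-\frac{r\,(2e^{-2r^2}+e^{4r^2})}{G^2}\,\omega=-\frac{3\,\partial_rG}{G}\,\omega=-(\Delta r)\,\omega ,$$
which is (5.1). ∎

Combining Sections 3–5 gives the answers to both problems.

**Corollary 5.1.** *Let $n\ge2$.*

(i) *Property **(H)** implies **(A)** on all smooth $n$-dimensional Hadamard manifolds if and only if $n=2$.*

(ii) *It does so on all real analytic ones if and only if $n\le3$.*

(iii) *Without a curvature assumption, harmonicity of all normal coordinates on a normal ball implies flatness of that ball if and only if $n\le3$.*
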